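# Exchange Rates for LLM Proxies: Sharp Limits in the Gaussian Sequential Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy outcomes from large language models (LLMs) are meant to replace costly experimental units. Shi and Li (2026) show that, in a flat-prior limit, proxies with correlation $\varrho$ multiply a $K$-armed simple-regret bound by $1-\varrho^2(1-1/K)$. We determine how many units proxies replace under adaptive designs. We use their Gaussian sequential experiment, with known moments, equal outcome variances and proxies uncorrelated across arms.

Every unit-budget design that is invariant to the proxy means can be reproduced exactly without proxies, at budget $1/(1-\varrho^2(1-1/K))$. Conversely, every shift-invariant design without proxies and with budget below $1/(1-\varrho^2/2)$ can be reproduced with proxies at unit budget. This takes only $1+\sqrt2$ proxy outcomes per unit, rather than $K$. Both exchange rates are optimal. Bayes regret under a diffuse Gaussian prior approaches the lower rate, and many-armed minimax regret approaches the upper rate.

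We also find both rates when correlations vary by arm, or when proxies are correlated across arms. With both features present, a seven-arm example shows that adaptivity can make proxies worth more than under any static design.

## 1 Introduction

An adaptive experiment spends a fixed budget in batches and uses early outcomes to decide where later units go. In best-arm identification (BAI), it is judged by the simple regret of its recommendation. Shi and Li (2026) add an LLM prediction for every unit and arm. Their method, RHOPE, combines these proxies with the residual horizon optimization (RHO) of Che and Namkoong (2023). Write
$$\kappa(k):=\frac{1}{1-\varrho^2(1-1/k)}.$$
Their Proposition 2 shows that proxies divide a regret guarantee by $\kappa(K)$ in the flat-prior limit. Two questions remain.

The first is whether another algorithm could gain more. The factor $\kappa(K)$ comes from uniform allocation, whereas an adaptive design can react to the proxies before assigning a batch.

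The second is how much of the gain is assured. A smaller upper bound need not mean smaller regret. Moreover, good designs concentrate on a few arms, and proxies help least on heavily sampled arms.

We answer both questions by reproducing each kind of experiment inside the other.

**Contributions.** All results concern the Gaussian sequential experiment with known moments and equal outcome variances. The first two assume proxies uncorrelated across arms.

*First,* $\kappa(K)$ is a ceiling on the budget that proxies replace, for all designs whose performance does not depend on the proxy means (Theorem 1). A BAI instance attains it.

*Second,* the sharp floor for shift-invariant designs is $\kappa(2)$, for every $K$ (Theorem 2). Under a diffuse Gaussian prior, the best design invariant to the proxy means removes the fraction $\varrho^2/2$ of the optimal regret, rather than $\varrho^2(1-1/K)$ (Proposition 2). Both theorems also give exact rates for arm-specific correlations.

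*Third,* for correlated proxies with a common $\varrho$, both formulas persist with effective numbers of arms in place of $K$ and $2$ (Theorem 3). In all these cases a static design attains the ceiling. This fails in general (Proposition 3).

## 2 Related Work

**Prediction-powered experiments.** Under a flat prior, RHOPE's estimator is that of PPI++ (Angelopoulos et al., 2023). Ma et al. (2026) treat proxy means as known, which reduces the problem to a bandit with variance $1-\varrho^2$. Here those means are learned from the experimental units, so the gain depends on the design. Kato and Ariu (2021) study contextual gains at fixed confidence, and Dorner et al. (2025) limit the savings from LLM judges in non-adaptive evaluation.

**Efficiency bounds.** The closest result to our ceiling is that of Armstrong (2022). He uses a least favorable submodel to show that adaptive assignment cannot beat the optimized Hahn (1998) bound for a scalar effect. We borrow that idea, with a $K$-dimensional submodel that reproduces the entire experiment. The two-stage design used for Proposition 2 follows Komiyama et al. (2024).

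**Comparison of experiments.** Hansen and Torgersen (1974) order static Gaussian experiments by their information matrices. Greenshtein (1996) and Liang et al. (2018) give sequential comparisons for a scalar target. Lemma 1 is a matrix version of that principle, built from Gaussian data thinning (Neufeld et al., 2024).

## 3 Problem Setup

There are $K\ge2$ arms with unknown means $h\in\mathbb R^K$ and outcome variance one. We multiply each proxy by its regression coefficient, so its unknown mean is $g_a=\lambda_a\tilde h_a$ in the notation of Shi and Li. The rescaled proxies have known covariance $\Sigma\succ0$. Put $\varrho_a^2=\Sigma_{aa}<1$ and $r_a=\sqrt{1-\varrho_a^2}$.

A *proxy design* fixes batch sizes $b_0,\dots,b_{T-1}>0$ that sum to one. In batch $t$ it observes $J_t$, chooses an allocation $\pi_t$ in the simplex $\Delta_K$, and observes $G_t$:
$$J_t\sim\mathcal N(g,\Sigma/b_t),\qquad G_{t,a}\sim\mathcal N\big(\pi_{t,a}(h_a-g_a),\ \pi_{t,a}r_a^2/b_t\big).$$
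The noise in each $J_t$ and each $G_{t,a}$ is independent. In the *working model*, $\Sigma$ is diagonal. This is Definition 1 of Shi and Li.

A *plain design* with budget $B$ has no proxies, and its fixed batch sizes sum to $B$. It divides batch $t$ into counts $m_{t,a}\ge0$ and observes independent $Y_{t,a}\sim\mathcal N(m_{t,a}h_a,m_{t,a})$.

Designs may randomize, and each ends with an output. In BAI the output is an arm $\hat a$, with regret $\mathbb E[\max_ah_a-h_{\hat a}]$. One design *reproduces* another if their outputs have the same law for every $h$.

A proxy design is *offset-invariant* if its output law does not depend on $g$. Flat-prior RHOPE is an example, because $g$ cancels from its posterior mean for $h$. A plain design is *shift-invariant* if its output law is unchanged when a constant is added to all $h_a$. Examples are sequential halving, and flat-prior RHO and Thompson sampling after a uniform first batch.

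We write $|n|=\sum_an_a$, and $\Phi$ for the standard normal distribution function.

## 4 Reproducing One Experiment with Another

A *Gaussian stream* is a finite sequence in which $O_k$, given the past, has law $\mathcal N(\mu_k+F_kh,W_k)$. Here $\mu_k$, $F_k$ and $W_k\succ0$ are known functions of the past. Its information is $I_k=\sum_{j\le k}F_j^\top W_j^{-1}F_j$. A *score of size $A$* is a draw from $\mathcal N(Ah,A)$.

**Lemma 1 (Sequential reproduction).** *Let $0=N_0\preceq N_1\preceq\cdots$, where $N_k$ depends only on $O_1,\dots,O_{k-1}$ and $N_k\succeq I_k$. Suppose that a simulator's $k$th input is a score of size $N_k-N_{k-1}$, conditionally on its earlier inputs and random draws. Then it can generate the stream exactly without knowing $h$.*

Proxies supply such scores. After $t$ batches, let $C_t=\sum_{v<t}b_v$ and $q_t=\sum_{v<t}b_v\pi_v$, and define
$$\hat h_{t,a}=\frac{\sum_{v<t}b_vG_{v,a}}{q_{t,a}}+\frac{\sum_{v<t}b_vJ_{v,a}}{C_t},\qquad V_t=\operatorname{diag}\Big(\frac{r_a^2}{q_{t,a}}\Big)+\frac{\Sigma}{C_t},\qquad S_t=V_t^{-1}\hat h_t .$$
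For a static allocation $w$, the final covariance is $V(w)=\operatorname{diag}(r_a^2/w_a)+\Sigma$.

**Lemma 2 (Scores from proxies).** *Suppose that $\pi_0$ is positive and each $\pi_t$ depends only on $S_1,\dots,S_t$ and independent random draws. Set $S_0=0$ and $V_0^{-1}=0$. Then, for every $g$, the increment $S_t-S_{t-1}$ is a score of size $V_t^{-1}-V_{t-1}^{-1}$, conditionally on the earlier increments and those draws.*

**Lemma 3 (Necessary information).**

*(a) Suppose that a Gaussian stream has a scalar parameter $\sigma$ and total information at most $v$. If $\sigma=\pm1$ with equal probability, every guess of $\sigma$ errs with probability at least $\Phi(-\sqrt v)$.*

*(b) Suppose that a plain design reproduces the output $(S_1,\dots,S_T)$ of a nonrandomized design as in Lemma 2. Then its final counts $n$ satisfy $\operatorname{diag}(n)\succeq V_T^{-1}$ almost surely, where $V_T$ is computed from the output.*

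All proofs are in Appendix A.

## 5 Theoretical Analysis

### 5.1 The Most That Proxies Can Be Worth

Define
$$\bar\kappa=\max_{w\in\Delta_K}\sum_a\frac{w_a}{r_a^2+\varrho_a^2w_a}.$$
With a common correlation, the uniform $w$ is optimal and $\bar\kappa=\kappa(K)$.

**Theorem 1 (Ceiling).** *In the working model:*

*(a) There is $z\in[0,1]^K$ such that every $T$-batch proxy design, run with $g_a=z_ah_a$, is reproduced by a plain design with $T+1$ batches and budget $\bar\kappa$. An offset-invariant design is therefore reproduced at every $g$.*

*(b) For some two-point prior on $h$, a static offset-invariant design has strictly smaller Bayes regret than every plain design with budget below $\bar\kappa$.*

Part (a) holds for every loss and includes any benefit from seeing proxies before allocating. Lower bounds for ordinary Gaussian bandits thus transfer to offset-invariant designs, and to worst-case risk over $g$.

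Some condition on $g$ is necessary, since a design that knows $g=h$ observes every arm on every unit. The proper priors of Shi and Li add a term that vanishes in their flat limit.

**Corollary 1.** *In the working model, let all $h_a-g_a$ and $g_a$ have independent Gaussian priors, with variances $P$ and $Q$ respectively. Every proxy design has the same Bayes regret as some plain design with budget $\bar\kappa+K(P^{-1}+Q^{-1})$.*

### 5.2 The Least That Proxies Are Worth

Order the arms so that $r_1\ge r_2\ge\cdots\ge r_K$, and define
$$\underline\kappa=\frac{2}{1+r_1r_2}.$$
Only the two weakest proxies enter. With a common correlation, $\underline\kappa=\kappa(2)$. Let $\bar h$ be the average arm mean.

**Theorem 2 (Floor).** *In the working model:*

*(a) Take any plain design with budget $B<\underline\kappa$. Some offset-invariant proxy design with the same number of batches has the output law of that design run on the means*
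$$h+(c-\bar h)\mathbf 1,\qquad c\sim\mathcal N\big(0,1/(\underline\kappa-B)\big).$$
*In particular, every shift-invariant plain design with budget below $\underline\kappa$ is reproduced.*

*(b) For $B>\underline\kappa$, there are two parameter pairs $(h,g)$ on which a shift-invariant plain design with budget $B$ has strictly smaller average regret than every proxy design.*

The construction runs the plain design on synthetic data and follows its allocations, with two changes. It spreads the spare budget uniformly over the first batch, and it diverts the fraction $(r_1-r_2)/(r_1+r_2)$ of each batch to arm 1. It never needs a batch's proxies before allocating that batch.

For $K=10$ and $\varrho=0.6$, one of the settings of Shi and Li, the floor is about $1.22$ and the ceiling about $1.48$.

The floor also needs few proxies. Suppose that after $t$ batches, arm $a$'s proxy has been generated for only a mass $p_{t,a}\in[q_{t,a},C_t]$ of the enrolled units, including those assigned to $a$. Its proxy average then has variance $\varrho^2/p_{t,a}$, and the design uses $|p_T|$ proxy outcomes per unit. RHOPE uses $K$.

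**Proposition 1 (Number of proxies).** *In the working model with a common correlation, Theorem 2(a) holds with at most $1+\sqrt2$ proxy outcomes per unit. It fails under any limit $L<2$.*

### 5.3 Consequences for Optimal Regret

Under the prior $h\sim\mathcal N(0,\tau^2I)$, let $\mathfrak R_0(B)$ be the optimal Bayes regret of plain designs with budget $B$. Let $\mathfrak R_\varrho$ be that of offset-invariant proxy designs. Let $\mathfrak M_0$ and $\mathfrak M_\varrho$ be the unit-budget minimax regrets without and with proxies, over all $h$ and $g$. Each infimum ranges over all batch schedules.

**Proposition 2 (Both ends occur).** *Consider the working model with a common correlation.*

*(a) If $\tau^2>K/\kappa(2)$, then*
$$\mathfrak R_0(\kappa(K))\le\mathfrak R_\varrho\le\mathfrak R_0\big(\kappa(2)-K/\tau^2\big).$$
*For fixed $K$, $\ \mathfrak R_\varrho/\mathfrak R_0(1)\to1-\varrho^2/2$ as $\tau\to\infty$.*

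*(b) For every $K$,*
$$1-\varrho^2(1-1/K)\le(\mathfrak M_\varrho/\mathfrak M_0)^2\le1-\varrho^2/2.$$
*For fixed $\varrho$, the middle term tends to $1-\varrho^2$ as $K\to\infty$.*

Under a diffuse prior, regret comes from near-ties between two arms, and an optimal design gives each about half the budget. The fraction $\varrho^2(1-1/K)$ therefore overstates the optimal gain in this limit whenever $K\ge3$.

### 5.4 Correlated Proxies

Shi and Li report cross-arm proxy correlations as large as $0.95$ in absolute value. To allow such dependence, define for $A\succ0$
$$D(A)=\min\{|m|:\operatorname{diag}(m)\succeq A\}=\max\{\operatorname{tr}(AU):U\succeq0,\ U_{aa}=1\text{ for all }a\}.$$
The equality is semidefinite duality, and both programs are strictly feasible.

**Theorem 3 (Effective numbers of arms).** *Let $\Sigma=\varrho^2R$ for a positive definite correlation matrix $R$, and put*
$$k_+=D(R^{-1}),\qquad k_-=\frac{2}{1-\min_{a\ne b}R_{ab}}.$$

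*(a) Theorem 1(a) holds with budget $\kappa(k_+)$. No smaller budget reproduces all offset-invariant designs with arbitrary outputs.*

*(b) For each $B<\kappa(2k_+/\pi)$, some two-point BAI prior gives an offset-invariant design smaller Bayes regret than every plain design with budget $B$.*

*(c) Both parts of Theorem 2 hold with $\underline\kappa=\kappa(k_-)$.*

The budget needed to reproduce the estimates of all static designs is $\kappa_{\rm st}=\sup_{w>0}D(V(w)^{-1})$. The ceilings in Theorems 1 and 3 both equal $\kappa_{\rm st}$. That equality is not automatic.

**Proposition 3 (Adaptivity can raise the ceiling).** *There are $\varepsilon>0$, a seven-arm model with correlated proxies and unequal $\varrho_a$, and a two-batch offset-invariant design that no plain design with budget $(1+\varepsilon)\kappa_{\rm st}$ reproduces.*

## 6 Conclusion

In the Gaussian working model with a common correlation and the stated invariances, proxies multiply the budget by between $\kappa(2)$ and $\kappa(K)$. Neither end can be moved. The factor of Shi and Li is thus the best case over adaptive designs, and $\kappa(2)$ is what can be guaranteed.

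Our floor comes from a new design, and we do not claim that RHOPE attains it. We leave open the floor under unequal outcome variances, both rates under general covariance, and the effect of estimated moments.

## A Proofs

### A.1 Proof of Lemma 1

The simulator keeps a reserve that, given $O_1,\dots,O_k$, is a score of size $N_k-I_k$. It starts at zero.

At step $k$, condition on the earlier observations and drop the index from $\mu,F,W$. Adding the new input to the reserve gives a score $Z$ of size $A=N_k-I_{k-1}\succeq F^\top W^{-1}F$. Hence
$$\begin{pmatrix}W&F\\F^\top&A\end{pmatrix}\succeq0,$$
so $FA^+A=F$ and $W\succeq FA^+F^\top$, where $A^+$ is the pseudoinverse.

Draw $\xi\sim\mathcal N(0,W-FA^+F^\top)$ independently, and set
$$O_k=\mu+FA^+Z+\xi,\qquad Z'=Z-F^\top W^{-1}(O_k-\mu).$$
Then $O_k\sim\mathcal N(\mu+Fh,W)$ and $\operatorname{Cov}(Z,O_k)=F^\top$. Thus $Z'$ is uncorrelated with $O_k$, and so independent of it. It is a score of size $A-F^\top W^{-1}F=N_k-I_k$, and becomes the new reserve. ∎

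### A.2 Proof of Lemma 2

For deterministic allocations, $\mathbb E\hat h_t=h$ and $\operatorname{Cov}(\hat h_t,\hat h_s)=V_t$ when $s\le t$. Hence $\mathbb ES_t=V_t^{-1}h$ and $\operatorname{Cov}(S_t,S_s)=V_s^{-1}$. The increments are therefore independent scores of the stated sizes.

For adaptive allocations, condition on the random draws. We claim that the raw data, given $S_1,\dots,S_t$, have the same law as under the deterministic design with the realized allocations. Indeed, the next allocation is fixed by this conditioning, and the next batch is then drawn from the same kernel in both designs. Induction proves the claim, and with it the lemma. ∎

### A.3 Proof of Lemma 3

(a) Apply Lemma 1 with $N_k=v$ for all $k\ge1$. The stream is a randomized function of one draw from $\mathcal N(v\sigma,v)$, whose Bayes error is $\Phi(-\sqrt v)$.

(b) Let $Y=\sum_tY_t$, and let $O$ be the output. Its likelihood ratio against $h=0$ can be computed in either experiment. By Lemma 2, almost surely and for all rational $h$,
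$$\exp\big(h^\top S_T-\tfrac12h^\top V_T^{-1}h\big)=\mathbb E_0\Big[\exp\big(h^\top Y-\tfrac12h^\top\operatorname{diag}(n)h\big)\,\Big|\,O\Big].$$
Take $h=ju$ with $u$ rational, and let $j\to\infty$. If $u^\top\operatorname{diag}(n)u<u^\top V_T^{-1}u$ had positive conditional probability, Fatou's lemma would make the ratio of the two sides diverge. This proves the claim at $h=0$. The laws at all $h$ have the same null sets. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Step 1: the cost of an observation.* Rescaling a plain observation with count $\alpha^2/v$ on arm $a$ gives a draw from $\mathcal N(\alpha h_a,v)$. If $\alpha=0$, no data are needed. So when $g_a=z_ah_a$, generating $J_t$ and $G_t$ costs, respectively,
$$b_t\sum_a\frac{z_a^2}{\varrho_a^2}\qquad\text{and}\qquad b_t\sum_a\pi_{t,a}\frac{(1-z_a)^2}{r_a^2}.$$

*Step 2: the choice of $z$.* Let $f_a(x)=x/(r_a^2+\varrho_a^2x)$, and let $w$ attain $\bar\kappa$. The optimality conditions give a number $\zeta$ with $f_a'(w_a)\le\zeta$, with equality when $w_a>0$. Put $z_a=\varrho_a^2f_a(w_a)\in[0,1]$. Direct calculation gives
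$$\frac{(1-z_a)^2}{r_a^2}=f_a'(w_a),\qquad\frac{z_a^2}{\varrho_a^2}=f_a(w_a)-w_af_a'(w_a).$$
Thus $J_t$ costs $b_t(\bar\kappa-\zeta)$, and $G_t$ costs at most $b_t\zeta$ for every allocation.

Generate $J_0$ first, then each pair $(G_t,J_{t+1})$ in one batch, and finally $G_{T-1}$. Lemma 1 splits a batch into the required observations, and any surplus is discarded. This proves (a).

*Step 3: sharpness.* Take a nonconstant $u\in\{\pm1\}^K$ and $h=\sigma u$, with $\sigma$ a uniform sign. Under the static allocation $w$,
$$\sum_{a:w_a>0}f_a(w_a)u_a\hat h_{T,a}\sim\mathcal N(\sigma\bar\kappa,\bar\kappa).$$
Following its sign gives regret $2\Phi(-\sqrt{\bar\kappa})$. A plain design with budget $B$ has information $B$ about $\sigma$. By Lemma 3(a), its regret is at least $2\Phi(-\sqrt B)$. This proves (b).

*Step 4: the corollary.* Given $h$, the $g_a$ are independent with laws $\mathcal N(\alpha_a+\gamma h_a,\omega^2)$. Here $\alpha_a$ is known, $\gamma=Q/(P+Q)$ and $\omega^{-2}=P^{-1}+Q^{-1}$. By Step 1, generating $\chi_a=g_a-z_ah_a$ costs $(\gamma-z_a)^2/\omega^2\le\omega^{-2}$. Now proceed as above, adding $\chi_a$ to each $J_{t,a}$ and subtracting $\pi_{t,a}\chi_a$ from each $G_{t,a}$. ∎

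### A.5 Proof of Theorem 2

*Step 1: an inequality for contrasts.* Put $\beta=(r_1-r_2)/(r_1+r_2)$. For positive $w\in\Delta_K$, let $w'=(1-\beta)w+\beta e_1$. We show that
$$x^\top V(w')x\le\frac1{\underline\kappa}\sum_a\frac{x_a^2}{w_a}\qquad\text{whenever }\sum_ax_a=0.\tag{1}$$

Every arm satisfies
$$\frac{r_a^2}{w_a'}+\varrho_a^2\le\frac{r_2^2}{(1-\beta)w_a}+\varrho_2^2.\tag{2}$$
For $a\ge2$, and for $a=1$ when $\beta=0$, this holds because $1+r^2(1/w_a'-1)$ increases with $r$. Otherwise, Cauchy–Schwarz gives
$$\frac{r_1^2}{(1-\beta)w_1+\beta}\le\frac{r_2^2}{(1-\beta)w_1}+\frac{(r_1-r_2)^2}{\beta},$$
and the last term equals $\varrho_2^2-\varrho_1^2$.

A zero-sum vector has $\|x\|_\infty\le\|x\|_1/2$. Therefore
$$\|x\|_2^2\le\tfrac12\|x\|_1^2\le\tfrac12\sum_ax_a^2/w_a.$$
Multiply (2) by $x_a^2$ and sum. Since $r_2^2/(1-\beta)+\varrho_2^2/2=(1+r_1r_2)/2$, we obtain (1).

For any $u$, put $y=\sum_aw_au_a$ and $x_a=w_a(u_a-y)$. Then $x$ sums to zero, and $x^\top u=\sum_ax_a^2/w_a=\sum_aw_a(u_a-y)^2$. Combining (1) with $(x^\top u)^2\le(x^\top V(w')x)(u^\top V(w')^{-1}u)$ gives
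$$u^\top V(w')^{-1}u\ge\underline\kappa\min_y\sum_aw_a(u_a-y)^2.\tag{3}$$

*Step 2: the information to be supplied.* Condition on the plain design's random draws. Put $\delta=\underline\kappa-B$ and $n_t=(\delta/K)\mathbf 1+\sum_{v<t}m_v$. Run the design on $h+(c-\bar h)\mathbf 1$, with $c$ unobserved.

For deterministic allocations, the data are jointly Gaussian, with mean linear in $h$ and covariance free of $h$. The induction in A.2, with $c$ as the hidden variable, shows that the same conditional laws apply under adaptive allocation. After coordinates with zero count are dropped, the data form a Gaussian stream.

Its information is the Hessian in $h$ of the negative log density. Integrating out $c$ gives
$$u^\top I_tu=\min_c\Big\{\sum_a(n_{t,a}-\delta/K)(u_a-\bar u+c)^2+\delta c^2\Big\}\le\min_y\sum_an_{t,a}(u_a-y)^2.\tag{4}$$
The inequality uses $y=\bar u-c$ and $(\bar u-y)^2\le K^{-1}\sum_a(u_a-y)^2$.

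*Step 3: the proxy design.* Choose allocations so that, for $t\ge1$,
$$C_t=\frac{|n_t|}{\underline\kappa},\qquad q_t=\frac{(1-\beta)n_t+\beta|n_t|e_1}{\underline\kappa}.$$
The $C_t$ are deterministic and $C_T=1$. The $q_t$ are positive and nondecreasing, and each is known before the corresponding batch.

Apply (3) with $w=n_t/|n_t|$. Together with (4), it gives $V_t^{-1}\succeq I_t$. Lemma 2 supplies the scores, and Lemma 1 turns them into the plain design's data. This proves (a).

*Step 4: sharpness.* This step allows any $\Sigma$. Put
$$x=e_1-e_2,\qquad\theta=(r_1+r_2)(r_1e_1-r_2e_2),\qquad v=(r_1+r_2)^2+x^\top\Sigma x.$$
In the working model, $v=4/\underline\kappa$. For $\sigma=\pm1$, set
$$g=\sigma\Sigma x,\qquad h=h^0+\sigma(\theta+\Sigma x).$$
Here $h^0$ vanishes on arms 1 and 2, and is so negative elsewhere that all other arms are worse than both. Then $h_1-h_2=\sigma v$.

The proxies carry information $x^\top\Sigma x$ about $\sigma$. The $G_t$ carry at most $\max_a\theta_a^2/r_a^2=(r_1+r_2)^2$. By Lemma 3(a), every proxy design has average regret at least $v\Phi(-\sqrt v)$.

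The plain design that splits $B$ evenly between the two arms and picks the larger mean has regret $v\Phi(-v\sqrt B/2)$. This is smaller when $B>4/v$. ∎

### A.6 Proof of Proposition 1

Let $L=1+\sqrt2$ and $p_{t,a}=\min(C_t,Lq_{t,a})$. The increments of $p_{t,a}$ are at least those of $q_{t,a}$, so this schedule is feasible, and $|p_T|\le L$. Lemma 2 holds with $V_t=\operatorname{diag}(r^2/q_{t,a}+\varrho^2/p_{t,a})$, by the same proof. Here $\beta=0$, so (1) becomes
$$\sum_ax_a^2\Big(\frac1{2w_a}-\frac1{\min(1,Lw_a)}\Big)\ge0\qquad\text{for zero-sum }x.$$

If all $w_a\le1/2$, every coefficient is nonnegative. Otherwise, say $w_1>1/2$. The first coefficient is $-(1-1/(2w_1))$. Every other coefficient is at least $\mu/w_a$, where $\mu=\min(w_1-1/2,\ 3/2-\sqrt2)$. Since $\sum_{a\ne1}x_a^2/w_a\ge x_1^2/(1-w_1)$, it suffices that
$$\mu\ge\frac{(1-w_1)(w_1-1/2)}{w_1}=\frac32-w_1-\frac1{2w_1}.$$
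The middle expression is at most $w_1-1/2$, and the last is at most $3/2-\sqrt2$. The rest of the proof of Theorem 2(a) is unchanged.

Now impose a limit $L<2$. Take $h=\sigma(e_1-e_2)$ and $g=zh$, with $z=\varrho^2/(Lr^2+\varrho^2)$. The information about $\sigma$ is at most
$$\frac{(1-z)^2}{r^2}+\frac{Lz^2}{\varrho^2}=\kappa(L).\tag{5}$$
The even two-arm design with budget $B\in(\kappa(L),\kappa(2))$ has error $\Phi(-\sqrt B)$. By Lemma 3(a), it cannot be reproduced. ∎

### A.7 Proof of Proposition 2

*Step 1: the Bayes inequalities.* The first is Theorem 1(a). For the second, use Theorem 2(a) with $\operatorname{Var}(c)=\tau^2/K$. Then $h+(c-\bar h)\mathbf 1$ has the same prior and the same gaps as $h$.

*Step 2: a lower bound.* Let $\Delta$ be the gap between the two best arms, and put $\Psi(B)=\mathbb E[\Delta\Phi(-\Delta\sqrt B/2)]$. Condition on $h$ up to a swap of those arms, say $a$ and $b$. This leaves two equally likely points $h^0\pm\Delta x/2$, where $x=e_a-e_b$. Any wrong recommendation loses at least $\Delta$.

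A plain design has information at most $B\Delta^2/4$ about the sign. An offset-invariant design may be evaluated at $g=\pm z\Delta x/2$ for any $z$. By (5) with $L=2$, its information is then at most $\kappa(2)\Delta^2/4$. Lemma 3(a) gives
$$\mathfrak R_0(B)\ge\Psi(B),\qquad\mathfrak R_\varrho\ge\Psi(\kappa(2)).$$

*Step 3: the diffuse limit.* Write the ordered means as $(\tau y_2+\Delta,\tau y_2,\dots,\tau y_K)$. With $\varphi$ the standard normal density, the density of $(\Delta,y)$ on $\Delta>0$, $y_2>\dots>y_K$ is
$$\tau^{-1}K!\,\varphi(y_2+\Delta/\tau)\prod_{j\ge2}\varphi(y_j).$$
Since $\int_0^\infty s\,\Phi(-s\sqrt B/2)\,ds=1/B$, dominated convergence gives $\tau\Psi(B)\to d_K/B$ for a constant $d_K>0$.

Consider the plain design that spends $\epsilon B$ uniformly, splits the rest between the two leaders, and picks the larger second-batch mean. A suboptimal arm is chosen only if it beats the best arm in one of the two batches. Gaussian tails bound the regret given $h$ by $Ce^{-c'\Delta^2}$, where $C,c'>0$ depend only on $K,B,\epsilon$.

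For fixed $(\Delta,y)$, this regret tends to $\Delta\Phi(-\Delta\sqrt{(1-\epsilon)B}/2)$. Apply dominated convergence and let $\epsilon\downarrow0$. With Step 2, this gives $\tau\mathfrak R_0(B)\to d_K/B$. Steps 1 and 2 and monotonicity in $B$ then give $\tau\mathfrak R_\varrho\to d_K/\kappa(2)$.

*Step 4: minimax regret.* By scaling, the plain minimax regret at budget $B$ is $\mathfrak M_0/\sqrt B$. Theorems 1(a) and 2(a) give the two inequalities in (b).

For the limit, use a first batch of size $\epsilon$ only to observe $J_0$. The later values $G_{t,a}+\pi_{t,a}J_{0,a}$ form a plain experiment with budget $(1-\epsilon)/r^2$ and means $h+\xi$, where $\xi=J_0-g$. We have $\mathbb E\max_a(h_a+\xi_a)\ge\max_ah_a$ and $\mathbb E\max_a\xi_a\le\sqrt{2\log K/\epsilon}$. Hence
$$\mathfrak M_\varrho\le\frac{r\,\mathfrak M_0}{\sqrt{1-\epsilon}}+\sqrt{\frac{2\log K}{\epsilon}}.$$

Finally, $\mathfrak M_0\ge\sqrt K/8$. Indeed, the Kullback–Leibler divergences from $h=0$ to the alternatives $h=(\sqrt K/2)e_a$ average to $1/8$. By Pinsker's inequality, the average success probability is at most $1/K+1/4\le3/4$. Divide the display by $\mathfrak M_0$, let $K\to\infty$, and then let $\epsilon\downarrow0$. ∎

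### A.8 Proof of Theorem 3

(a) Let $M=\operatorname{diag}(m)$ attain $k_+$, so that $M^{-1}\preceq R$. Take $g=zh$ with $z=\varrho^2/(k_+r^2+\varrho^2)$. The counts $b_tz^2m/\varrho^2$ yield a draw from $\mathcal N(zh,\varrho^2M^{-1}/b_t)$, and adding independent noise gives $J_t$. Generate $G_t$ as in A.4. By (5) with $L=k_+$, the total cost is $\kappa(k_+)$.

Let $U$ be dual optimal, so that $MU=R^{-1}U$. For $w=m/k_+$,
$$V(w)MU=(k_+r^2+\varrho^2)U,\qquad\text{so}\qquad\operatorname{tr}(V(w)^{-1}U)=\kappa(k_+).\tag{6}$$
By Lemma 3(b), reproducing this static design's estimate requires $|n|=\operatorname{tr}(\operatorname{diag}(n)U)\ge\kappa(k_+)$.

(b) Nesterov (1998) proved that $\max_{u\in\{\pm1\}^K}u^\top Au\ge(2/\pi)D(A)$ for $A\succ0$. Let $u$ be a maximizer for $A=R^{-1}$, with value $k\ge2k_+/\pi$. Flipping a sign cannot help, so $m_a:=u_a(R^{-1}u)_a\ge(R^{-1})_{aa}>0$. Also $\operatorname{diag}(m)u=R^{-1}u$ and $|m|=k$. The calculation in (6), with $U=uu^\top$ and $w=m/k$, gives $u^\top V(w)^{-1}u=\kappa(k)>B$.

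Shrink $u_1$ slightly, so that $u_1\ne u_2$ while $u^\top V(w)^{-1}u>B$. Use the prior $h=h^0\pm u$, with $h^0$ as in Step 4 of A.5. The sign of $u^\top V(w)^{-1}(\hat h_T-h^0)$ identifies the best arm with error below $\Phi(-\sqrt B)$. A plain design has information at most $B$, so Lemma 3(a) completes the proof.

(c) The polytope $\{x:\sum_ax_a=0,\ \|x\|_1\le2\}$ has vertices $e_a-e_b$. By convexity, every zero-sum $x$ satisfies
$$x^\top Rx\le\frac{\|x\|_1^2}{k_-}\le\frac1{k_-}\sum_a\frac{x_a^2}{w_a}.$$
This gives (1) with $\beta=0$ and $\underline\kappa=\kappa(k_-)$. The rest of A.5 applies, with Step 4 using a pair that minimizes $R_{ab}$. ∎

### A.9 Proof of Proposition 3

*Step 1: the model.* Let $H\subset\mathbb R^7$ consist of the vectors
$$x(\alpha)=(\alpha_1,\ \alpha_2,\ \alpha_3,\ \alpha_1+\alpha_2+\alpha_3,\ \alpha_2+\alpha_3,\ \alpha_1+\alpha_3,\ \alpha_1+\alpha_2).$$
Take orthonormal $v_0,v_5,v_6,v_7$, put $v_4=(v_0-v_5-v_6-v_7)/2$, and set
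$$v_1=-v_4-v_6-v_7,\qquad v_2=-v_4-v_5-v_7,\qquad v_3=-v_4-v_5-v_6.$$
Then $v_1,\dots,v_7$ are unit vectors, and their Gram matrix $R$ has kernel $H$.

Let $r_a=\varepsilon$ for $a\le4$ and $r_a=\varepsilon^2$ otherwise. Put $\Sigma=E(R+\varepsilon^4I)E$, where the diagonal matrix $E=I+O(\varepsilon^2)$ makes $\Sigma_{aa}=1-r_a^2$. As $\varepsilon\downarrow0$, we have $\Sigma\to R$, and $x^\top\Sigma x=O(\varepsilon^4)$ for fixed $x\in H$.

*Step 2: static designs.* Fix $w>0$ and write $V=V(w)$. By duality, $d:=D(V^{-1})=\operatorname{tr}(W^\top V^{-1}W)$ for some $W$ with unit rows. Let $X=V^{-1}W$ have rows $X_a$. Then $d\le\sum_a\|X_a\|$ and $d=\operatorname{tr}(X^\top VX)$. After rescaling $X$ so that $\sum_a\|X_a\|=1$, Cauchy–Schwarz gives
$$\frac1d\ge\Big(\sum_ar_a\|X_a\|\Big)^2+\operatorname{tr}(X^\top\Sigma X).$$

Along any sequence with $\varepsilon\downarrow0$ and $\varepsilon^2d\ge4$, every limit point of $X$ therefore has its columns in $H$. Hlawka's inequality (see Hornich, 1942) states that Euclidean vectors satisfy
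$$\|a+b\|+\|b+c\|+\|a+c\|\le\|a\|+\|b\|+\|c\|+\|a+b+c\|.$$
So $\sum_{a\le4}\|X_a\|\ge1/2$ at every such limit point. It follows that $\kappa_{\rm st}\le(4+o(1))\varepsilon^{-2}$.

*Step 3: the adaptive design.* The following vectors lie in $H$:
$$x^0=(0,0,1,1,1,1,0),\qquad x^1=(1,0,1,2,1,2,1),\qquad x^2=(0,1,1,2,2,1,1).$$
The first batch assigns masses $\tfrac{1-7\varepsilon}{4}(0,0,1,2,0,0,0)+\varepsilon\mathbf 1$. The remaining mass goes to arm $i=1$ if $x^{0\top}\hat h_1>0$, and to arm $i=2$ otherwise. The output is $(S_1,S_2)$. The design is offset-invariant by Lemma 2, and
$$x^{0\top}V_1x^0=(6+o(1))\varepsilon^2,\qquad x^{i\top}V_2x^i=(16+o(1))\varepsilon^2.$$

*Step 4: the final counts are forced.* Suppose that a plain design with budget $(1+\varepsilon)\kappa_{\rm st}$ reproduces this output. Let $n$ be its final counts and $\nu=\varepsilon^2n$. Then $|\nu|\le4+o(1)$, and Lemma 3(b) gives $\sum_a(x_a^i)^2/\nu_a\le16+o(1)$. Since $|x^i|=8$,
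$$\sum_a\frac{(x_a^i-2\nu_a)^2}{\nu_a}\le16-32+16+o(1)=o(1).$$
Thus $\|\nu-x^i/2\|_\infty\le\delta$ almost surely, for a deterministic positive $\delta=o(1)$.

*Step 5: the branch is chosen too early.* Put
$$\bar n=\varepsilon^{-2}\big[\tfrac12(0,0,1,2,1,1,1)+\delta\mathbf 1\big].$$
The count of arm $i$ eventually exceeds $\bar n_i$. Arms 1 and 6 can exceed their limits only if $i=1$, arms 2 and 5 only if $i=2$, and the other arms never can.

Stop just before the first batch whose allocation would cross a limit. That allocation determines $i$, although all counts so far are at most $\bar n$.

Now take $h=\sigma u$ with $u_a=x_a^0/\bar n_a$. The stopped design's information about $\sigma$ is at most
$$s=\sum_a(x_a^0)^2/\bar n_a=(7+o(1))\varepsilon^2.$$
By Lemma 3(a), using $i$ to guess $\sigma$ errs with probability at least $\Phi(-\sqrt s)$. In the proxy design, the same guess errs with probability $\Phi\big(-s/\sqrt{x^{0\top}V_1x^0}\big)$. This is strictly smaller for small $\varepsilon$, because $6<7$. The two outputs therefore cannot have the same law. ∎
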